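# Optimal designs for locating the jumps in jump regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $y_i=m(x_i)+\varepsilon_i$, with $m$ a step function and normal errors, and ask where the $x_i$ should be placed if each break point is to be reported with a confidence interval of given length $w$. The answer is to put the observations in equal groups, a distance $w$ apart, and to use least squares. With $r$ observations per group and a jump of $\delta$ standard deviations, the limiting coverage is $\exp\{-2\sum_{k\ge1}k^{-1}\Phi(-\frac12\delta\sqrt{kr})\}$. At every sample size, no design and no estimator, Bayes or otherwise, has average coverage exceeding this by more than $2w$. Random designs are strictly worse, and so is the equispaced design when $r\ge2$. The optimal design does not depend on the jump size, and is also asymptotically minimax for several jumps with unknown levels. The main step is an extremal property of equal spacing for the maximum of a sampled geometric Brownian motion.

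## 1. Introduction

Suppose responses are observed at positions $x_1,\dots,x_n$ in the unit interval, with

$$y_i=\begin{cases}a+\varepsilon_i&\text{if }x_i\le\gamma,\\ b+\varepsilon_i&\text{if }x_i>\gamma,\end{cases}\tag{1.1}$$

where the $\varepsilon_i$ are independent $\mathrm N(0,\sigma^2)$ and $\delta=|b-a|/\sigma>0$. Grønneberg, Hermansen and Hjort (2026), henceforth GHH, study this model and its version with $d$ windows. They draw the $x_i$ at random, construct a confidence interval of the form $\hat\gamma\pm q/n$, and find that Bayes estimators improve on least squares. Their Remark C notes that $x_i=i/n$ would give other limit processes. Thus the fine structure of the design matters even in the limit. We ask which design is best.

Fix the interval length $w=1/K$, with $K\ge2$ an integer, and write $r=n/(K-1)$. For integer $r$, the *replicated design* takes $r$ observations at each of $w,2w,\dots,(K-1)w$. Define

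$$\Psi(v)=\exp\Big\{-2\sum_{k=1}^\infty\frac1k\,\Phi\big(-\tfrac12\sqrt{kv}\big)\Big\},\qquad\Psi(0)=0,\tag{1.2}$$

which increases continuously from 0 to 1. Our main result is that every design, and every data-based interval $I$ of length $w$, satisfies

$$\int_0^1P_\gamma(\gamma\in I)\,\mathrm d\gamma\le\Psi(r\delta^2)+2w.\tag{1.3}$$

Least squares on the replicated design has coverage at least $\Psi(r\delta^2)$ at every $\gamma$ when the levels are known. It attains this value in the limit when they are unknown. So the advantage of Bayes methods disappears, for this criterion, once the design is well chosen.

Section 2 reduces the problem to that of choosing the times at which to sample a geometric Brownian motion, so as to maximise its expected largest value. Symmetry makes equal spacing a candidate, but does not prove it optimal. Indeed the corresponding statement for binary responses is false; see Remark A in Section 8. In Section 3 we compute second derivatives and show that they have the right signs wherever the first derivatives vanish. Section 4 turns this into a global result. Section 5 proves (1.3) and shows that random and equispaced designs fall short. Several windows and unknown levels are treated in Section 6. Numerical illustrations follow in Section 7, and Section 8 lists some remaining questions.

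Work on the precision of break point estimators usually takes the design as given. For an ordinary sequence of observations, Hinkley (1970) found the limiting probability that maximum likelihood hits the change point exactly, which is of the form (1.2). Hu and Rukhin (1995) proved maximum likelihood asymptotically minimax for the probability of an exact hit. This is the closest earlier result. It optimises over estimators for one design, whereas (1.3) covers all designs. Large-deviation efficiency is studied by Puhalskii and Spokoiny (1998), and optimal rates by Brunel (2018) and Verzelen et al. (2023).

On the design side, Atherton et al. (2009) find Bayesian optimal designs for criteria that are concave in a certain design measure. When the $x_i$ may be chosen sequentially, faster rates are possible; see Lan, Banerjee and Michailidis (2009). Lazzaro and Pike-Burke (2025) use our criterion in the sequential setting, with bounds that match up to constants in the exponent. We know of no earlier determination of the best coverage over designs fixed in advance.

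The function $2\Psi(v)/v$ is $\nu(\sqrt v)$ in the notation of Siegmund (1985). It is also the discrete Pickands constant of Brownian motion on a regular grid (Bisewski and Jasnovidov, 2021, Proposition 2.2). Theorem 1 below implies that no irregular grid of the same density has a larger constant. Irregular sampling of a Brownian maximum, with mesh tending to zero, has been studied by Calvin and Glynn (1997), among others.

## 2. The two-window case: from intervals to a Brownian maximum

Until Section 6 we take $a,b,\sigma$ as known, which only strengthens upper bounds on coverage. A *design* is a list $x_1,\dots,x_n$, with ties allowed. It may be random, provided it is independent of the errors and its law does not involve $\gamma$. We write $p_\gamma$ for the density of the responses given the design, and $C(I)$ for the average coverage on the left of (1.3).

### 2.1. The reduction

Let $X(t)=B(t)-t/2$, with $B$ a standard Brownian motion. For times $t_0\le\dots\le t_J$ with gaps $v_k=t_k-t_{k-1}$, put $S_i=X(t_i-t_0)$. The steps $\xi_k=S_k-S_{k-1}$ are independent $\mathrm N(-v_k/2,v_k)$. Define

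$$G(v_1,\dots,v_J)=\mathrm E\max_{0\le i\le J}e^{S_i}.$$

This is continuous in the gaps, by dominated convergence.

Suppose $\gamma_0<\dots<\gamma_J$ are candidate break points, with $n_k$ design points in $(\gamma_{k-1},\gamma_k]$. Under $\gamma_0$, the variables $\log(p_{\gamma_i}/p_{\gamma_0})$ have the joint law of the $S_i$ with $v_k=n_k\delta^2$. Hence

$$\int\max_ip_{\gamma_i}(y)\,\mathrm dy=G(n_1\delta^2,\dots,n_J\delta^2).\tag{2.1}$$

If the design is supported on $w,\dots,(K-1)w$, the likelihood is constant on each cell $[kw,(k+1)w)$. The *least squares cell* is a cell on which it is largest.

**Lemma 1.** *For a fixed design, let $n_k(u)$ be the number of design points in $(u+(k-1)w,\,u+kw]$. Every interval $I$ of length $w$ satisfies*

$$C(I)\le\int_0^wG\big(n_1(u)\delta^2,\dots,n_{K-1}(u)\delta^2\big)\,\mathrm du.\tag{2.2}$$

*For designs supported on $w,\dots,(K-1)w$, the least squares cell gives equality.*

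*Proof.* By Fubini's theorem we may take $I$ half-open, and

$$C(I)=\int_0^w\!\int\sum_{k=0}^{K-1}1\{u+kw\in I(y)\}\,p_{u+kw}(y)\,\mathrm dy\,\mathrm du.$$

At most one indicator is non-zero, so the sum is at most $\max_kp_{u+kw}(y)$. Now use (2.1). For the stated designs, the least squares cell picks a maximising $k$ for all $u$ at once. ∎

The inequality is the many-hypotheses form of the Ziv–Zakai argument; see Bell et al. (1997) and Jeong, Dytso and Cardone (2024). Attaining such a bound by quantising the parameter is an idea used for error exponents by Merhav (2012).

Choosing the best $u$ in (2.2) shows that any design is matched or beaten by one on the points $kw$, with no more observations. It remains to decide how many observations each point should get.

### 2.2. The $G$ function

Let all gaps be positive. Under the measure $\mathrm dP_i=e^{S_i}\,\mathrm dP$ the steps remain independent and normal, but the means of $\xi_1,\dots,\xi_i$ change sign. Seen from $t_i$, the walk therefore has $\mathrm N(-v_k/2,v_k)$ steps in both directions, and the two sides are independent. Put

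$$L_i(x)=P_i(S_j-S_i\le x\text{ for all }j<i),\qquad R_i(x)=P_i(S_j-S_i\le x\text{ for all }j>i),$$

so that $L_0=R_J=1$.

**Lemma 2.** *With $G^{(i)}=\mathrm E\max_{j\ne i}e^{S_j}$, which does not depend on $t_i$, we have*

$$G=\sum_{i=0}^JL_i(0)R_i(0),\tag{2.3}$$

$$G=G^{(i)}+\int_{-\infty}^0L_i(x)R_i(x)e^x\,\mathrm dx,\tag{2.4}$$

$$G(v_1,\dots,v_J)\ge G(v_1,\dots,v_i)+G(v_{i+1},\dots,v_J)-2,\tag{2.5}$$

$$\frac{e^{-v_k/8}}{2\sqrt{2\pi v_k}}\,L_{k-1}(0)R_k(0)\le\frac{\partial G}{\partial v_k}\le\frac1{\sqrt{v_k}}.\tag{2.6}$$

*Proof.* For (2.3), split according to the position of the maximum. For (2.4), note that $G-G^{(i)}=\mathrm E_i(1-e^Z)_+$, where $Z=\max_{j\ne i}(S_j-S_i)$ has distribution function $L_iR_i$ under $P_i$. That $G^{(0)}$ is free of $t_0$ follows from $\mathrm Ee^{\xi_1}=1$.

Let $U_i=\max_{j\le i}(S_j-S_i)$ and $V_i=\max_{j\ge i}(S_j-S_i)$. Under $P_i$ these are independent, with tail probabilities at most $e^{-x}$ by Doob's inequality. The three values of $G$ in (2.5) are $\mathrm E_i\max(e^{U_i},e^{V_i})$, $\mathrm E_ie^{U_i}$ and $\mathrm E_ie^{V_i}$. So (2.5) follows from

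$$\mathrm E_i\min(e^{U_i},e^{V_i})\le1+\int_1^\infty z^{-2}\,\mathrm dz=2.$$

Finally, write $U=U_{k-1}$ and $V=V_k$, so that $G=\mathrm E_{k-1}\max(e^U,e^{\xi_k+V})$. Integrating out $\xi_k$ gives

$$G=\mathrm E_{k-1}\Big\{e^U\Phi\Big(\frac{U-V}{\sqrt{v_k}}+\frac{\sqrt{v_k}}2\Big)+e^V\Phi\Big(\frac{V-U}{\sqrt{v_k}}+\frac{\sqrt{v_k}}2\Big)\Big\},$$

and therefore

$$\frac{\partial G}{\partial v_k}=\frac{e^{-v_k/8}}{2\sqrt{2\pi v_k}}\,\mathrm E_{k-1}\exp\Big\{\frac{U+V}2-\frac{(U-V)^2}{2v_k}\Big\}.$$

The event $U=V=0$ gives the lower bound. The tail bounds show that $e^{U/2}$ and $e^{V/2}$ have means at most 2, which gives the upper bound. ∎

We shall also use the Sparre Andersen–Spitzer formula (Feller, 1971, Section XII.7). For any random walk with i.i.d. steps,

$$P(S_k\le0\text{ for all }k\ge1)=\exp\Big\{-\sum_{k\ge1}k^{-1}P(S_k>0)\Big\},\tag{2.7}$$

and the same holds with $\le$ and $>$ replaced by $<$ and $\ge$. In particular, if all gaps equal $v$, then

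$$L_i(0)R_i(0)\ge\Psi(v),\tag{2.8}$$

with equality for a doubly infinite sequence of times.

## 3. Moving the sampling times

Let $\partial_i$ denote differentiation in $t_i$, with the other times held fixed. We work with the symmetric kernel

$$g_v(x,y)=\frac1{\sqrt{2\pi v}}\exp\Big\{-\frac{(x-y)^2}{2v}-\frac{x+y}2-\frac v8\Big\}.$$

Here $g_v(x,y)e^y$ is the $\mathrm N(x+v/2,v)$ density at $y$. With $\mathcal Ah=\frac12(h''+h')$ we have $\partial g_v/\partial v=\mathcal A_xg_v=\mathcal A_yg_v$. For any smooth functions $h_1,h_2$,

$$(h_1\mathcal Ah_2-h_2\mathcal Ah_1)e^x=\tfrac12\{(h_1h_2'-h_2h_1')e^x\}'.\tag{3.1}$$

For $i<j$ define $q_{ij}$ on $\mathbb R^2$ by

$$q_{i,i+1}=g_{v_{i+1}},\qquad q_{i,j+1}(x,y)=\int_0^\infty q_{ij}(x,z)\,g_{v_{j+1}}(z,y)\,e^z\,\mathrm dz.$$

The Markov property and the symmetry of $g_v$ give

$$R_i(x)=\int_0^\infty q_{ij}(x,y)R_j(y)e^y\,\mathrm dy,\qquad L_j(y)=\int_0^\infty L_i(x)q_{ij}(x,y)e^x\,\mathrm dx.\tag{3.2}$$

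Put $\lambda_i=L_i'(0)/L_i(0)$ and $\rho_i=R_i'(0)/R_i(0)$. We call $t_i$ *balanced* if $\lambda_i=\rho_i$.

**Lemma 3.** *With all functions evaluated at zero, and $q=q_{ij}$,*

$$\partial_iG=\tfrac12(L_i'R_i-L_iR_i')=\tfrac12L_iR_i(\lambda_i-\rho_i),\tag{3.3}$$

$$\partial_j\partial_iG=h_{ij}:=\tfrac14\{L_i'(qR_j'-q_yR_j)-L_i(q_xR_j'-q_{xy}R_j)\}\quad\text{for }i<j.\tag{3.4}$$

*If $t_i$ and $t_j$ are both balanced, then $h_{ij}\ge0$, with strict inequality when $j=i+1$.*

*Proof.* The functions $L_i$ and $R_i$ have bounded derivatives of all orders, while $q(x,y)e^y$ and its derivatives have Gaussian decay in $y$. This justifies differentiating under the integrals below and dropping boundary terms at infinity.

From (3.2) with neighbouring indices, $\partial_iL_i=\mathcal AL_i$ and $\partial_iR_i=-\mathcal AR_i$. These hold trivially for $L_0$ and $R_J$. Differentiating (2.4) and using (3.1) gives (3.3).

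Next, $\partial_jq=\mathcal A_yq$. By (3.2) and (3.1),

$$\partial_jR_i(x)=\int_0^\infty(R_j\mathcal A_yq-q\mathcal AR_j)e^y\,\mathrm dy=\tfrac12\{q(x,0)R_j'(0)-q_y(x,0)R_j(0)\}.$$

Since $L_i$ does not involve $t_j$, differentiating (3.3) gives (3.4).

Let $\alpha,\beta,\kappa$ be the values at $(0,0)$ of $(\log q)_x$, $(\log q)_y$ and $(\log q)_{xy}$. Then (3.4) can be written

$$h_{ij}=\tfrac14L_i\,q\,R_j\,\{(\lambda_i-\alpha)(\rho_j-\beta)+\kappa\}.\tag{3.5}$$

We have $(\log g_v)_{xy}=1/v>0$, so $g_v$ is totally positive of order two. This property is preserved when kernels are composed, by the basic composition formula (Karlin, 1968). Hence $(\log q)_{xy}\ge0$ everywhere. In particular $\kappa\ge0$, and $\kappa>0$ when $j=i+1$.

By (3.2), $\rho_i$ is a weighted average of $(\log q)_x(0,y)$ over $y>0$. This function is non-decreasing in $y$, so $\rho_i\ge\alpha$. In the same way $\lambda_j\ge\beta$. When both times are balanced, these inequalities become $\lambda_i\ge\alpha$ and $\rho_j\ge\beta$, and the claim follows from (3.5). ∎

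## 4. Equal gaps are best

Optimality of regular spacing is often deduced from a sign condition on second differences that holds everywhere, as in Hajek (1985). Lemma 3 gives one only at balanced times. We therefore pass to periodic sequences, where all times are balanced at a critical point. We then use the principle that a function whose critical points are all strict local maxima has, under a boundary condition, only one. Lamberton and Pagès (1996) use this principle for optimal quantisers.

### 4.1. Periodic gaps

Fix $J\ge2$ and $T>0$, and let $\Delta=\{v\in(0,\infty)^J:\sum v_k=T\}$. Extend the times to all integer indices by $t_{i+J}=t_i+T$. Functions on $\Delta$ are then the same as translation invariant functions of $(t_1,\dots,t_J)$.

Let $G_N(v)=N^{-1}G(v,\dots,v)$, with $N$ copies of $v$. In the next statement, $L_i$, $R_i$ and $h_{ij}=h_{ji}$ refer to the doubly infinite sequence. Formula (3.2), and hence the sign conclusion of Lemma 3, holds for them too.

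**Lemma 4.** *The limit $\bar G=\lim_NG_N$ exists and is twice continuously differentiable on $\Delta$. For distinct $k,l\in\{1,\dots,J\}$,*

$$\bar G=\sum_{i=1}^JL_i(0)R_i(0),\qquad\partial_k\bar G=\tfrac12L_k(0)R_k(0)(\lambda_k-\rho_k),\qquad\partial_k\partial_l\bar G=\sum_{j\equiv l\ (\mathrm{mod}\ J)}h_{kj}.$$

*Let $D_{kl}$ be the derivative of $\bar G$ on $\Delta$ in the direction $e_k-e_l$. There is a constant $c=c(J,T)\in(0,1)$ such that, for all $k$ and $l$,*

$$D_{kl}\ge c\,v_k^{-1/2}-v_l^{-1/2}.\tag{4.1}$$

*Proof.* The process $e^{X(t)/2}$ is a supermartingale with mean $e^{-t/8}$, so

$$P\{X(t)>0\text{ for some }t\ge\tau\}\le e^{-\tau/8}.\tag{4.2}$$

The events $\{S_j-S_i\le0\}$, $j>i$, are decreasing in the independent steps, and each has probability at least $\frac12$. Apply Harris's inequality to the first $J-1$ of them and the intersection of the rest. With (4.2), and the same argument to the left, this gives

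$$L_i(0),\,R_i(0)\ge c_0:=2^{-J}(1-e^{-T/8}).\tag{4.3}$$

This holds throughout $\Delta$, for both finite and infinite sequences.

Now restrict the gaps to $[\epsilon,T]$, and let $A$ denote constants depending only on $\epsilon$ and $T$. From the formula for $g_v$,

$$|(g_v)_x(0,y)|=|y/v-\tfrac12|\,g_v(0,y)\le A\,g_{2v}(0,y).\tag{4.4}$$

By (3.2) with neighbouring indices, $L_i'(0)$ and $R_i'(0)$ are therefore bounded.

Cutting the sequence at distance $\tau$ to the right of $t_i$ changes $R_i$ by at most $e^{-\tau/8}$ on $[0,\infty)$, by (4.2). It changes $R_i'(0)$ by at most $Ae^{-\tau/8}$, by (3.2) and (4.4). The same holds for $L_i$.

Next, bound the differentiated end factors of $q_{ij}$ by (4.4), extend all its integrals to $\mathbb R$, and use the Chapman–Kolmogorov equation. Since $g_\tau(0,0)=(2\pi\tau)^{-1/2}e^{-\tau/8}$, the values of $q,q_x,q_y,q_{xy}$ at $(0,0)$ are at most $Ae^{-(t_j-t_i)/8}$ in absolute value. For $j=i+1$ this is immediate. Hence $|h_{ij}|\le Ae^{-|t_j-t_i|/8}$, for both finite and infinite sequences.

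By (2.3), (3.3) and (3.4), the quantities $G_N$, $\partial_kG_N$ and $\partial_k\partial_lG_N$ are averages over $N$ periods. The bounds just given show that they converge to the stated expressions, uniformly for gaps in $[\epsilon,T]$. The remaining second derivatives converge too, since translation invariance gives $\partial_k^2G_N=-\sum_{l\ne k}\partial_k\partial_lG_N$. This proves the first part.

Finally, (2.6) and (4.3) give (4.1) for each $G_N$, with $c=c_0^2e^{-T/8}/(2\sqrt{2\pi})$. The inequality passes to the limit. ∎

### 4.2. The extremal inequality

**Theorem 1.** (a) *On $\Delta$ we have $\bar G(v)\le J\Psi(T/J)$, with equality only when all gaps are equal.*

(b) *For all $J\ge1$ and all $v_1,\dots,v_J\ge0$, with mean $\bar v$,*

$$G(v_1,\dots,v_J)\le J\Psi(\bar v)+2,\qquad\text{while}\qquad G(\bar v,\dots,\bar v)\ge(J+1)\Psi(\bar v).$$

(c) *The function $\Psi$ is concave.*

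*Proof.* (a) At a critical point of $\bar G$, every time is balanced. By Lemmas 3 and 4, the numbers $H_{kl}=\partial_k\partial_l\bar G$, $k\ne l$, are then non-negative, and positive for $l=k+1$. The rows of the Hessian sum to zero, so

$$\sum_{k,l}H_{kl}z_kz_l=-\sum_{k<l}H_{kl}(z_k-z_l)^2.$$

This is negative unless $z$ is constant, and constant $z$ corresponds to a translation. Thus every critical point in $\Delta$ is a non-degenerate local maximum. In particular, critical points are isolated.

Consider the differential equation

$$\dot v_k=v_k\sum_{l=1}^Jv_lD_{kl}(v),\qquad k=1,\dots,J.$$

Its right side is continuously differentiable, and it preserves $\sum v_k$ because $D_{kl}=-D_{lk}$. Along a solution, $\bar G$ has derivative $\frac12\sum_{k,l}v_kv_lD_{kl}^2$, which is positive except at critical points. By (4.1) and the Cauchy–Schwarz inequality,

$$\dot v_k/v_k\ge cT\,v_k^{-1/2}-\sqrt{JT}.$$

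For all small $\epsilon$, solutions therefore cannot leave the compact convex set $\Delta_\epsilon=\{v\in\Delta:\min_kv_k\ge\epsilon\}$.

This set contains finitely many critical points. The limit set of a solution is connected and consists of critical points, so every solution converges to one of them. Each critical point attracts a neighbourhood of itself, being an isolated critical point and a strict local maximum. The basins of attraction are thus disjoint, relatively open sets covering $\Delta_\epsilon$. Since $\Delta_\epsilon$ is connected, there is exactly one critical point in it.

The equal-gap point is critical, since $L_i=R_i$ there. Every other point of $\Delta$ flows to it, with $\bar G$ strictly increasing. Its value is $J\Psi(T/J)$, by Lemma 4 and the equality case of (2.8).

(b) For positive gaps, repeated use of (2.5) gives $NG_N(v)\ge NG(v)-2(N-1)$. Hence $G\le\bar G+2$, and (a) applies. Zero gaps follow by continuity, and for $J=1$ we simply have $G\le2$. The second inequality follows from (2.3) and (2.8).

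(c) Take $J$ gaps equal to $v$, followed by $J$ gaps equal to $v'$. By (2.5) and (b),

$$J\Psi(v)+J\Psi(v')-2\le2J\,\Psi\big(\tfrac12(v+v')\big)+2.$$

Divide by $J$, let $J\to\infty$, and use the continuity of $\Psi$. ∎

## 5. Replicated, random and equispaced designs

We can now answer the design question.

**Theorem 2.** *Let $K\ge2$, $w=1/K$ and $r=n/(K-1)$. For every design of size $n$ and every interval $I$ of length $w$,*

$$\inf_\gamma P_\gamma(\gamma\in I)\le C(I)\le\Psi(r\delta^2)+2w.$$

*If $r$ is an integer, the least squares cell on the replicated design has coverage at least $\Psi(r\delta^2)$ at every $\gamma\in(0,1)$.*

*Proof.* Condition on the design and on any randomisation used in forming $I$. Since $\sum_kn_k(u)\le n$ and $\Psi$ is increasing, Lemma 1 and Theorem 1(b) give

$$C(I)\le w\{(K-1)\Psi(r\delta^2)+2\}\le\Psi(r\delta^2)+2w.$$

On the replicated design, the coverage for $\gamma$ in cell $i$ is $L_i(0)R_i(0)$, with all gaps equal to $r\delta^2$. Now use (2.8). ∎

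The two designs discussed by GHH do not reach this bound, whichever interval is used. Write $N(\mu)$ for a Poisson variable with mean $\mu$, and put

$$\Psi^*(\mu,\delta)=\exp\Big\{-2\sum_{k=1}^\infty\frac1k\,\mathrm E\,\Phi\big(-\tfrac12\delta\sqrt{N(k\mu)}\big)\Big\}.$$

**Proposition 1.** *Let $n=rK$ with $r$ a fixed positive integer, and let $K\to\infty$. Consider any intervals $I$ of length $1/K$.*

(i) *If the $x_i$ are i.i.d. with a positive continuous density $f$, then*

$$\limsup C(I)\le\int_0^1\Psi^*(rf(x),\delta)\,\mathrm dx<\Psi(r\delta^2).$$

(ii) *If $x_i=i/n$ and $r\ge2$, then $\limsup C(I)<\Psi(r\delta^2)$.*

*Proof.* (i) Averaged over designs, the right side of (2.2) equals $\int_0^1P_\gamma(E_\gamma)\,\mathrm d\gamma$. Here $E_\gamma$ is the event that $\gamma$ is the leftmost maximiser of the likelihood among the points $\gamma+kw$ in $(0,1)$.

Enlarge this event by keeping only $|k|\le M$. The counts between these points converge to independent Poisson variables with mean $rf(\gamma)$. Hence

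$$\limsup P_\gamma(E_\gamma)\le P(S_1^*,\dots,S_M^*\le0)\,P(S_1^*,\dots,S_M^*<0),$$

where $S^*$ is a random walk with steps distributed as $X(\delta^2N(rf(\gamma)))$, with $N$ independent of $X$. We have

$$P(S_k^*>0)+P(S_k^*\ge0)=2\,\mathrm E\,\Phi\big(-\tfrac12\delta\sqrt{N(krf(\gamma))}\big).$$

Let $M\to\infty$ and apply both forms of (2.7). Fatou's lemma then gives the first inequality.

The function $z\mapsto\Phi(-\frac12\delta\sqrt z)$ is strictly convex, so $\Psi^*(\mu,\delta)<\Psi(\mu\delta^2)$ for $\mu>0$. Theorem 1(c) and Jensen's inequality give the second inequality.

(ii) Let $p_j$ be the density of the data for $\gamma\in[j/n,(j+1)/n)$. The integral of the likelihood over an interval of length $r/n$ is piecewise linear in the interval's position, with knots at multiples of $1/n$. Hence

$$C(I)\le\frac1n\int\max_l\sum_{j=l}^{l+r-1}p_j\,\mathrm dy.$$

By (2.1) and Theorem 1(b),

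$$\frac1n\int\sum_{s=0}^{r-1}\ \max_{j\equiv s\ (\mathrm{mod}\ r)}p_j\,\mathrm dy\le\Psi(r\delta^2)+2w.$$

The second integrand is at least the first, since $r$ consecutive indices contain one from each residue class.

Let $E_i$ be the event that $p_i>p_{i+r+1}>\frac23p_i$, while $p_j<\frac13p_i$ for all other $j$. These events are disjoint. The indices $i$ and $i+r+1$ lie in different residue classes, and no run of $r$ indices contains both. On $E_i$ the two integrands therefore differ by at least $p_i/3$.

For $i\le n-r-2$, the number $\int_{E_i}p_i\,\mathrm dy$ is at least the probability $\pi_0$ of the corresponding event for a doubly infinite walk with $\mathrm N(-\delta^2/2,\delta^2)$ steps. The steps have full support and negative mean, so $\pi_0>0$. Thus $\limsup C(I)\le\Psi(r\delta^2)-\pi_0/3$. ∎

## 6. The multi-window model with unknown levels

Now let $m(x)=a_j$ for $\gamma_{j-1}<x\le\gamma_j$, where $0=\gamma_0<\dots<\gamma_d=1$ and $d$ is known. Put $\delta_j=|a_{j+1}-a_j|/\sigma>0$. For $0<\eta<1/d$, let $\Gamma(\eta)$ be the set of break point vectors whose windows all have length at least $\eta$. The replicated design involves neither the levels nor $\sigma$, so it can serve all the jumps at once.

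**Theorem 3.** *Fix the levels, $\sigma$ and a positive integer $r$. Let $n=r(K-1)$ and $K\to\infty$.*

(a) *On the replicated design, fit levels and break points by least squares. The probability that all $d-1$ fitted cells contain their break points tends to $\prod_{j=1}^{d-1}\Psi(r\delta_j^2)$, uniformly on $\Gamma(\eta)$.*

(b) *For any non-random designs of size $n$, and any intervals $I_j$ of length $1/K$, which may use the true levels and $\sigma$,*

$$\lim_{\eta\to0}\,\limsup_{K\to\infty}\,\inf_{\gamma\in\Gamma(\eta)}P_\gamma(\gamma_j\in I_j\text{ for all }j)\le\prod_{j=1}^{d-1}\Psi(r\delta_j^2).$$

*Proof.* (a) The fit $\hat m$ depends only on the site means $m(k/K)+z_k$, where the $z_k$ are independent $\mathrm N(0,\sigma^2/r)$. Let $k_j=\lfloor K\gamma_j\rfloor$ be the last site of window $j$, and $\hat k_j$ its estimate. We need the probability that $\hat k_j=k_j$ for all $j$. All bounds below are uniform on $\Gamma(\eta)$.

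A union bound gives $\max_A|A|^{-1/2}|\sum_{k\in A}z_k|=O_p(\sqrt{\log K})$, the maximum being over runs $A$ of consecutive sites. The function $\hat m-m$ is constant on each of at most $2d-1$ runs. By the Cauchy–Schwarz inequality,

$$\|\hat m-m\|^2\le2\langle z,\hat m-m\rangle\le O_p(\sqrt{\log K})\,\|\hat m-m\|,$$

so $\|\hat m-m\|^2=O_p(\log K)$.

Let $h=\lfloor K^{1/4}\rfloor$. If no fitted break lies within $h$ sites of $k_j$, then $\|\hat m-m\|^2\ge\frac12h(a_{j+1}-a_j)^2$. With probability tending to one we therefore have $|\hat k_j-k_j|\le h$ for all $j$. Corresponding fitted and true windows then share at least $\eta K/2$ sites, so $\hat a_j-a_j=O_p(\sqrt{\log K/K})$.

With the levels held at $\hat a$, the number $\hat k_j-k_j$ minimises, over $|s|\le h$, the change in the sum of squares caused by moving break $j$ from $k_j$ to $k_j+s$. Replacing $\hat a$ by $a$ alters this criterion by $O_p(h\sqrt{\log K/K})=o_p(1)$, uniformly in $s$.

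At the true levels, the criterion is $-2\sigma^2/r$ times a two-sided random walk with $\mathrm N(-r\delta_j^2/2,r\delta_j^2)$ steps. These walks are independent for different $j$. Extended to all integers, each has almost surely a unique maximum, which exceeds its second largest value by a positive amount. The $o_p(1)$ term therefore changes the maximiser with probability tending to zero. By (2.7), the maximiser is zero with probability $\Psi(r\delta_j^2)$.

(b) Fix $M>2d$, and take $M$ consecutive blocks in $(0,1]$, each of length $K'/K$ with $K'=\lfloor K/M\rfloor$. Discard the first and the last. Among the rest, the $2d-2$ blocks with fewest design points each contain at most $n/(M-2d+1)$ of them. Keep every second one of these, from left to right, to get $d-1$ non-adjacent blocks.

Let the $\gamma_j$ be independent and uniform on these blocks. Then $\gamma\in\Gamma(\eta)$ whenever $\eta<1/M$ and $K$ is large. The responses in block $j$ depend on $\gamma_j$ alone, and the remaining responses depend on no $\gamma_j$. So the likelihood factorises.

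A half-open box with sides $w$ contains at most one point of any translate of $w\mathbb Z^{d-1}$. The proof of Lemma 1 thus applies to all coordinates together. With Theorem 1(b), it bounds the average joint coverage by

$$\prod_{j=1}^{d-1}\Big\{\Psi\Big(\frac{n\delta_j^2}{(M-2d+1)(K'-1)}\Big)+\frac2{K'}\Big\}\ \longrightarrow\ \prod_{j=1}^{d-1}\Psi\Big(\frac{Mr\delta_j^2}{M-2d+1}\Big).$$

The infimum is at most the average. Let $\eta\to0$ and then $M\to\infty$. ∎

## 7. Illustrations

Summing the series (1.2) gives $\Psi(15.6)\approx0.950$. By Theorem 2, a 95% interval of small length $w$ needs at least about

$$n=\frac{15.6}{w\delta^2}$$

observations, whatever the design and estimator. Taking $\lceil15.6/\delta^2\rceil$ replicates per site is enough.

For small jumps, the usual least squares interval on a uniform design is based on the maximiser of the two-sided process $B(s)-|s|/2$, whose 0.975 quantile is about 11.03 (Bai, 1997). It needs about $22.1/(w\delta^2)$ observations, so replication saves about 29%. A Bayes interval on the equispaced design can recover part of this saving, but by Proposition 1 not all of it.

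As a second example, take the values $(\sigma,a,b)=(0.5,2,3)$ used by GHH to display their limit process, so that $\delta=2$. With $r=4$, the replicated design has limiting coverage $\Psi(16)\approx0.953$. With the same number of uniformly drawn $x_i$, no interval of the same length has limiting average coverage above $\Psi^*(4,2)\approx0.901$. Drawing the design at random at least doubles the error probability in this case.

## 8. Concluding remarks

*A. The role of normality.* The reduction to the points $kw$ works for independent responses with any two known distributions. The optimality of equal groups does not. Suppose the response is $1\{x>\gamma\}$, flipped with small probability $\theta$. Fix an odd $K$ and take $n=2(K-1)$. The average error probability is $w\sum_y(\sum_kp_k-\max_kp_k)$, with $p_k$ the likelihood of cell $k$. With groups $2,2,2,\dots$, each site contributes $2\theta+O(\theta^2)$ to the sum. With groups $1,3,1,3,\dots$, only the sites with one observation contribute this much, and the others contribute $O(\theta^2)$. Unequal groups thus halve the error to first order.

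*B. Fractional group sizes.* If $r$ is not an integer, Theorem 2 places the best coverage between $\Psi(\lfloor r\rfloor\delta^2)$ and $\Psi(r\delta^2)+2w$. We have not determined the best arrangement of integer group sizes in that case.

*C. Other loss functions.* Take $K=\lfloor n/(2x)\rfloor$ in Theorem 2. With $\gamma$ uniform, all designs and estimators then satisfy

$$\limsup_{n\to\infty}P(n|\hat\gamma-\gamma|\le x)\le\Psi(2x\delta^2)\quad\text{for every }x>0.$$

By Fatou's lemma this gives a design-free lower bound on the risk for every increasing loss. The bound need not be attained, since the optimal design changes with $x$. The best design for squared error, or for confidence sets of smallest expected length, remains open.
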